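\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Sym}{\mathbb S}
\newcommand{\mm}{\mathfrak m}
\newcommand{\MM}{\mathcal M}
\newcommand{\EE}{\mathcal E}
\newcommand{\KK}{\mathcal K}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\gen}[1]{\RR\langle #1\rangle}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
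\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Semidefinite autoconjugate representers for\\
Lipschitz strongly monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A linear monotone operator on $\RR^n$ has an autoconjugate representer given
by a convex quadratic formula. We ask which nonlinear operators have one that
is the value function of a semidefinite program. For operators that are
Lipschitz and strongly monotone, we prove that this happens exactly when the
operator is semialgebraic. Equivalently, the operator is the solution map of a
semidefinite linear complementarity problem with an antisymmetric matrix. No
differentiability is assumed. If such an operator is a gradient, then the
separable representer already has the required form: the epigraph of every
semialgebraic strongly convex function on $\RR^n$ with Lipschitz gradient is a
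projected spectrahedron.

Both results follow from a sum of squares theorem for Bregman distances, which
we prove by valuation theory. The proof gives no bound on the size of the
program. Neither Lipschitz continuity nor strong monotonicity can be omitted,
and even when both hold, the Fitzpatrick function may fail to have a
semidefinite representation.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation*}
\text{$X=\RR^n$, with the standard inner product $\scal{\cdot}{\cdot}$
and norm $\|\cdot\|$.}
\end{equation*}
For $z=(x,x^*)\in X\times X$, put $c(z)=\scal{x}{x^*}$. An operator
$A\colon X\rightrightarrows X$ is \emph{monotone} if $c(z-w)\geq0$ for all
$z,w\in\gra A$, and \emph{maximal monotone} if in addition it has no proper
monotone extension. It is \emph{strongly monotone} if $A-\mu\Id$ is monotone for
some $\mu>0$. For a function $F$ on $X\times X$, write
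$F^\intercal(x,x^*)=F(x^*,x)$. One calls $F$ a \emph{representer} for $A$ if
$\gra A=\{F=c\}$, and \emph{autoconjugate} if $F^*=F^\intercal$. The
\emph{Fitzpatrick function} of $A$ is $F_A=(c+\iota_{\gra A})^{*\intercal}$.

\begin{fact}\label{f:basic}{\rm(See \cite{BS,Fit,Pe}.)}
\begin{enumerate}
\item An autoconjugate function $F$ satisfies $F\geq c$ and represents a maximal
monotone operator.
\item Let $A$ be maximal monotone. If $F$ is lower semicontinuous and convex,
$F\geq c$, and $F=c$ on $\gra A$, then $F^{*\intercal}$ has the same properties
and $F\geq F_A$.
\end{enumerate}
\end{fact}

Every maximal monotone operator has an autoconjugate representer \cite{Pe,Sv}.
Explicit ones, $\mathcal A_A$ and $\mathcal B_A$, were built from $F_A$ by Penot
and Z\u alinescu \cite{PZ} and by Bauschke and Wang. The second is the case
$F=F_A$ of the following construction.

\begin{fact}[Bauschke--Wang]\label{f:BW}{\rm(See \cite{BaW}.)}
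If $F$ is proper, lower semicontinuous, and convex on $X\times X$, then
\[
z\mapsto\min_{w\in X\times X}\ \tfrac12F(z+w)+\tfrac12F^{*\intercal}(z-w)
+\tfrac12\|w\|^2
\]
is autoconjugate.
\end{fact}

Our starting point is the paper of Bauschke, Wang, and Yao \cite{BWY}. They
showed that for a linear monotone $A$, both constructions give Ghoussoub's
representer \cite{Gh}, namely $c(x,x^*)+q_A^*(x^*-Ax)$, where
$q_A(x)=\frac12\scal{x}{Ax}$. This is a finite convex model of the operator. For
nonlinear $A$ the constructions need not agree \cite[Section~5]{BWY}, and
evaluating $F_A$ means maximizing an indefinite quadratic function over a
nonconvex set. We use two notions of a finite model.

\begin{definition}\label{d:sdr}
A \emph{shadow} is a linear image of the solution set of a linear matrix
inequality. A function is \emph{semidefinite representable} if its epigraph is a
shadow.

An operator $A$ is a \emph{complementarity operator} if there are a cone
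$\KK=\Sym^m_+\times\RR^l_+$, an antisymmetric linear map $M$, and a vector $b$
such that $x^*\in Ax$ holds exactly when the system
\begin{equation}\label{e:lcp}
(x^*,s)=M(x,\lambda)+b,\qquad \lambda\in\KK,\quad s\in\KK,\quad
\scal{\lambda}{s}=0
\end{equation}
has a solution $(\lambda,s)$.
\end{definition}

The question we study is: ``Which nonlinear monotone operators have a
semidefinite representable autoconjugate representer?'' Such an operator must be
semialgebraic. We prove the converse for Lipschitz strongly monotone maps
$A\colon X\to X$, and we show that every semialgebraic map of this kind is a
complementarity operator (Theorem~\ref{t:main}). Thus all of its nonlinearity
can be put into one complementarity condition. As a consequence, a variational
inequality for such a map over a closed shadow is exactly a semidefinite program
(Corollary~\ref{c:VI}). If the map is a gradient $\nabla f$, then
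$f\oplus f^*$ is itself semidefinite representable (Theorem~\ref{t:convex}).

For monotone operators, the closest earlier work is that of Juditsky and
Nemirovski \cite{JN1,JN2}, who build structured representations from basic
examples by calculus rules. More is known for convex sets. Helton and Nie
\cite{HN1,HN2} proved that compact convex sets bounded by nonsingular, positively
curved algebraic hypersurfaces are shadows. Scheiderer obtained second-order
cone representations for convex bodies with Nash-smooth, positively curved
boundary \cite{Sc3} and for closed convex semialgebraic sets in the plane
\cite{Sc2}. He also showed that convex semialgebraic sets need not be shadows
\cite{Sc1}; see also \cite{BKT}. The curvature theorems assume that the boundary
pieces are analytic. We allow arbitrary semialgebraic singularities, at finite
points and at infinity, subject only to two-sided quadratic bounds. To our
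knowledge, this is new already for convex functions and convex bodies.

The main step is Theorem~\ref{t:sos}, which writes a Bregman distance as a sum of
squares of kernels of finite rank. Three ideas in our argument are borrowed. The
passage from a factorized kernel to a lift is due to Yannakakis \cite{Ya} and to
Gouveia, Parrilo, and Thomas \cite{GPT}. Working with sums of squares in tensor
products of real closed fields is Scheiderer's method \cite{Sc2}. Our use of
graphs with bounded slope and of monomials in distances is modelled on the
Lipschitz cell decompositions of Kurdyka and Parusi\'nski \cite{Ku,Pa}.

Section~\ref{s:aux} collects tools from real algebra. Section~\ref{s:taylor}
proves a second-order Taylor estimate that is certified by sums of squares, and
Section~\ref{s:sos} derives the sum of squares theorem from it. The representers
are constructed in Section~\ref{s:rep}. Section~\ref{s:obs} shows that the
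hypotheses cannot be dropped.

We write $\iota_C$, $\sigma_C$, $N_C$, and $P_C$ for the indicator function,
support function, normal cone operator, and projector of a closed convex set
$C$. The cone $\Sym^m_+$ of positive semidefinite matrices carries the trace
inner product.

\section{Auxiliary Results}\label{s:aux}

We use the standard facts of semialgebraic geometry in \cite{BCR}, in particular
the transfer principle. The letters $K$ and $K'$ denote real closed fields
containing $\RR$. Semialgebraic sets and functions are defined over $\RR$ unless
we say otherwise, and we evaluate them at points with coordinates in such
fields.

Let $V\subseteq K$ be the ring of \emph{bounded} elements, that is, those whose
absolute value is at most some real number. Let $\mm$ be its ideal of
infinitesimals. Each $a\in V$ has a unique \emph{residue} $\bar a\in\RR$ with
$a-\bar a\in\mm$. We write $a\lesssim b$ if $a\in bV$, and $a\ll b$ if
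$a\in b\mm$. If $a\lesssim b\lesssim a$, then $a$ and $b$ are \emph{comparable}.

For $z\in K^N$, the values $\Phi(z)$ of all semialgebraic functions $\Phi$ form a
real closed field $\gen z$. Its transcendence degree over $\RR$, denoted by
$\dim z$, is the least dimension of a semialgebraic set containing $z$. Two
points $z,z'$ have the same \emph{type} if they lie in the same semialgebraic
sets. In that case $\Phi(z)\mapsto\Phi(z')$ is an isomorphism
$\gen z\to\gen{z'}$.

A point $x\in K^d$ is \emph{generic} if $\dim x=d$. It is then an interior point
of every semialgebraic set that contains it, and the partial derivatives
$\partial_i$ act on $\gen x$. We call $a\in\gen x$ \emph{Lipschitz} if
$\nabla a\in V^d$, and \emph{flat} if $\nabla a\in\mm^d$. These words are applied
to tuples entrywise. A \emph{width} of $x$ is an element
$\dist(x,\Sigma)\in\gen x$, where $\Sigma$ is a nonempty proper algebraic subset
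of $\RR^d$. Widths are positive, and the minimum of two widths is a width. If
$\dim z<d$, then $\|x-z\|$ is at least some width. For $d=0$ there are no widths,
and every element of $\gen x=\RR$ is flat.

\begin{lemma}\label{l:width}
Let $x\in K^d$ be generic, where $d\geq1$.
\begin{enumerate}
\item For every $a\in\gen x$ there is a width $r$ with $r\|\nabla a\|\lesssim a$.
In particular, $a$ is flat if $a\ll r$ for every width $r$.
\item For every width $r_1$ there are a width $r_2$ and a positive $r\in\gen x$
such that $r_2\lesssim r\lesssim r_1$, and $\nabla r$ and $r\nabla^2r$ are
bounded.
\item If $x'\in K^d$ and $\|x'-x\|\ll r$ for every width $r$, then $x'$ has the
same type as $x$, and $\Phi(x')\in(1+\mm)\Phi(x)$ for every semialgebraic
$\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Fix $i$ with $\partial_ia\neq0$. Put $t=x_i$, $\eta=|a/\partial_ia|$, and
$L=\gen{x_j:j\neq i}$. Write $a=\Phi(t)$ with $\Phi$ semialgebraic over $L$. For
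$\theta\in L$, the element $|t-\theta|$ is at least some width. So it suffices to
find $\theta\in L$ with $t-\theta\lesssim\eta$.

Suppose instead that $\eta\ll t-\theta$ for all $\theta\in L$. Then $[t,t+\eta]$
misses $L$. On this interval, therefore, $\Phi$ is $C^1$ and satisfies a
nontrivial equation $\sum_jp_j\Phi^j=0$ with $p_j\in L[T]$. Factoring over
$L[\sqrt{-1}]$ shows that $p_j(t')\in(1+\mm)p_j(t)$ for $t'\in[t,t+\eta]$. Divide
the equation by $\max_j|p_j(t)\Phi(t)^j|$. We see that whenever
$\Phi(t')/\Phi(t)$ is bounded, its residue is a root of one fixed nonzero real
polynomial. The intermediate value theorem now forces
$\Phi(t')\in(1+\mm)\Phi(t)$ on the whole interval. The same argument applies to
$\Phi'$. By the mean value theorem, $|\Phi(t+\eta)-\Phi(t)|\in(1+\mm)|a|$, which
is a contradiction.

(ii): Let $r_1=\dist(x,\Sigma)$ and let $p\neq0$ be a real polynomial vanishing
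on $\Sigma$. Let $r$ be the minimum of $|p(x)/\partial^\beta p(x)|^{1/|\beta|}$
over all $\beta\neq0$ with $\partial^\beta p\neq0$. Taylor's formula shows that
$p$ has no zero at distance $\ll r$ from $x$, so $r\lesssim r_1$. Applying (i) to
$p$ and its derivatives gives $r_2$. For a minimizing $\beta$, both $q=p$ and
$q=\partial^\beta p$ satisfy $|\partial^\alpha q(x)|\leq r^{-|\alpha|}|q(x)|$ for
all $\alpha$. Differentiating the formula for $r$ gives the two bounds.

(iii): The boundary of a semialgebraic set lies in a proper algebraic set. Hence
all points of the segment $[x,x']$ have the type of $x$. The estimate (i) for
$\Phi$ thus holds along the segment. By the mean value theorem, the oscillation
of $\Phi$ on the segment is infinitesimal relative to the maximum of $|\Phi|$
there.
\end{proof}

\begin{lemma}\label{l:chart}
Let $S\subseteq\RR^N$ be closed and semialgebraic, and let $z\in K^N$ be a point
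of $S$ with $\dim z=e$. Then there are a set $I$ of $e$ indices, an open
semialgebraic set $O\subseteq\RR^I$, and a semialgebraic $C^1$ map
$\Theta\colon O\to S$ with bounded derivative, such that $\Theta(v)_I=v$ on $O$,
$z_I$ is a generic point of $O$, and $z=\Theta(z_I)$.

For any such \emph{chart} $\Theta$ there is a real $C$ with the following
property. If $O'\subseteq O$ is open and semialgebraic, then
$Z(O')=\overline{\Theta(O')}\smallsetminus\Theta(O')$ is a closed subset of $S$
of dimension less than $e$, and
\begin{equation}\label{e:exit}
\dist\big(\Theta(v),Z(O')\big)\leq C\|v-v'\|
\qquad\text{whenever $v\in O'$ and $v'\notin O'$.}
\end{equation}
In particular, if $r$ is a width of a generic $v\in O$, then some point of $S$ of
dimension less than $e$ lies within $Cr$ of $\Theta(v)$.
\end{lemma}

\begin{proof}
Form the Jacobian of $z$ with respect to a transcendence basis of $\gen z$. Let
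$I$ index an $e\times e$ minor of largest absolute value. Then $z_I$ is generic,
and by Cramer's rule all derivatives of $z$ with respect to $z_I$ have absolute
value at most $1$. Write $z=\Theta(z_I)$. The required properties of $\Theta$
hold at $z_I$, and hence on an open semialgebraic set containing $z_I$.

The set $Z(O')$ consists of the points $w\in\overline{\Theta(O')}$ with
$w_I\notin O'$, so it is closed. As the frontier of a semialgebraic set, it has
smaller dimension. For \eqref{e:exit}, follow the segment from $v$ to $v'$ until
it first leaves $O'$, and take the limit of $\Theta$. For the last assertion,
let $r=\dist(v,\Sigma)$ and $O'=O\smallsetminus\Sigma$.
\end{proof}

The next result separates the directions in which a generic point is thinnest.
It drives the induction in Section~\ref{s:taylor}.

\begin{lemma}\label{l:base}
Let $x\in K^d$ be generic, where $d\geq1$ and $K=\gen x$. There is
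$I\subsetneq\{1,\dots,d\}$ such that, with $x=(x_I,x'')$ and $K_0=\gen{x_I}$, the
following hold.
\begin{enumerate}
\item Some width $r_*$ of $x$ satisfies $r_*\ll r$ for every width $r$ of $x_I$.
\item For every width $r$ of $x$ there is a Lipschitz tuple $\theta$ over $K_0$
with $\|x''-\theta\|\lesssim r$.
\item Suppose that $r$ is a \emph{least} width of $x$, meaning that
$r\lesssim r'$ for every width $r'$ of $x$. Then $|I|=d-1$, and for $\theta$ as
in {\rm(ii)}, the element $x''-\theta$ is comparable to no element of $K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e\geq0$ be minimal such that every width $r$ of $x$ admits $z\in K^d$ with
$\dim z\leq e$ and $\|x-z\|\lesssim r$. Then $e<d$. By minimality, there is a
width $r_*$ such that
\begin{equation}\label{e:far}
r_*\ll\|x-w\|\qquad\text{whenever $\dim w<e$.}
\end{equation}
Let $r\leq r_*$ be a width, and choose $z$ for it. Then $\dim z=e$. Take a chart
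$\Theta\colon O\to\RR^d$ at $z$, with index set $I$. By \eqref{e:exit} and
\eqref{e:far}, the segment $[z_I,x_I]$ lies in $O$. Thus
$\Theta(x_I)=(x_I,\theta)$, where $\theta$ is Lipschitz and
$\|x''-\theta\|\lesssim r$. There are finitely many index sets and the widths are
totally ordered, so one $I$ of size $e$ serves for all $r$. This proves (ii).

Choose $\theta$ for $r_*$, and let $r$ be a width of $x_I$. By
Lemma~\ref{l:chart}, a point of dimension less than $e$ lies at distance
$\lesssim r$ from $(x_I,\theta)$. Now \eqref{e:far} gives $r_*\ll r_*+r$, which
is (i).

For (iii), put $t=\|x''-\theta\|$ and let $\nu$ be the residue of
$(x''-\theta)/t$. Every point at distance $\ll t$ from $x$ is generic. One such
point is $(x_I,\theta+t\nu)$, whose dimension is at most $e+1$. Hence $e=d-1$. If
$t$ were comparable to an element of $K_0$, then $t\in(1+\mm)a$ for some
$a\in K_0$. The point $(x_I,\theta+a\nu)\in K_0^d$ would then be generic, which is
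impossible.
\end{proof}

Call an $\RR$-subalgebra $P\subseteq V$ \emph{Hensel closed} if it contains every
$\alpha\in V$ for which some $p\in P[T]$ has $p(\alpha)=0$ and
$p'(\alpha)\notin\mm$. Such a ring contains $1/a$ for every
$a\in P\smallsetminus\mm$. The \emph{Hensel closure} of a subset of $V$ is the
smallest Hensel closed ring containing it. Each of its elements is obtained from
finitely many elements of the subset by adjoining finitely many such roots
$\alpha$.

\begin{fact}\label{f:hensel}{\rm(See \cite{EP,Ra}.)}
Hensel's lemma holds in $V$. Let $L$ be a subfield of $K$ containing $\RR$, not
necessarily real closed, over which $K$ is algebraic. Then every element of $K$
has a positive integer power that is comparable to an element of $L$. If every
element of $K$ is itself comparable to an element of $L$, then $V$ is the Hensel
closure of $V\cap L$.
\end{fact}

The last assertion combines two standard theorems. In residue characteristic
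zero, a henselian field has no proper immediate algebraic extension, so $K$ is
the henselization of $L$. Moreover, the henselization of a local ring is a
direct limit of localizations of standard \'etale algebras.

Finally, we need to compare elements of the ring $K\otimes K'$, where the tensor
product is over $\RR$. Write $k\preceq k'$ if $k'-k$ is a sum of squares. Note
that $a\otimes b$ is a square whenever $a,b\geq0$. For a fixed sum of squares
$U$, put
\begin{align*}
O(U)&=\{k:\ \pm k\preceq CU\text{ for some real }C>0\},&
\MM&=\{\phi:\ \phi^2\in O(U)\},\\
o(U)&=\{k:\ \pm k\preceq \eps U\text{ for all real }\eps>0\},&
\MM_0&=\{\phi:\ \phi^2\in o(U)\}.
\end{align*}
Let $V'$ be the ring of bounded elements of $K'$. The residue extends to a ring
homomorphism $V\otimes V'\to\RR$.

\begin{lemma}\label{l:order}
These four sets are $V\otimes V'$-modules, $\MM\MM\subseteq O(U)$, and
$\MM\MM_0\subseteq o(U)$. Let $t\in V\otimes V'$. If $\bar t=0$, then
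$tO(U)\subseteq o(U)$ and $t\MM\subseteq\MM_0$. If $\bar t\neq0$ and
$t\phi\in\MM$, then $\phi\in\MM$.
\end{lemma}

\begin{proof}
If $0\leq a\leq\alpha$ and $0\leq b\leq\beta$ with $\alpha,\beta$ real, then
$\alpha\beta-a\otimes b=(\alpha-a)\otimes\beta+a\otimes(\beta-b)\succeq0$. It
follows that $\pm(t-\bar t)\preceq\eps$ for every real $\eps>0$. Next, the
identity
\[
2(C'CU\pm tk)=(C'+t)(CU\pm k)+(C'-t)(CU\mp k)
\]
shows that $\pm t\preceq C'$ and $\pm k\preceq CU$ imply $\pm tk\preceq C'CU$.
Also, $\pm2\phi\psi\preceq\eps\phi^2+\eps^{-1}\psi^2$. These facts give all
assertions but the last. For the last, $\frac12\bar t^{\,2}\preceq t^2$, so
$\frac12\bar t^{\,2}\phi^2\preceq(t\phi)^2$.
\end{proof}

\section{Taylor Remainders}\label{s:taylor}

In this section, $x\in K^d$ is generic and $K=\gen x$. We regard $K\otimes K$ as
a $K$-algebra through its second factor. Thus $a$ stands for $1\otimes a$, and we
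write $a^\sharp=a\otimes1$. Put
\[
\Delta a=a^\sharp-a,\qquad Ra=\Delta a-\scal{\nabla a}{\Delta x},\qquad
U=\sum_i(\Delta x_i)^2 .
\]
The product rules are
\begin{equation}\label{e:leib}
\Delta(ab)=a\,\Delta b+b^\sharp\Delta a,\qquad
R(ab)=a\,Rb+b\,Ra+\Delta a\,\Delta b .
\end{equation}

\begin{proposition}\label{p:taylor}
Let $f\in K$, let $g,h\in K^l$ be Lipschitz, and suppose that
$\partial_if=\scal{h}{\partial_ig}$ for all $i$. Then there is a real quadratic
form $q$, with $q=0$ if $h$ is flat, such that
\begin{equation}\label{e:second}
\Delta f-\scal{h}{\Delta g}=Rf-\scal{h}{Rg}\ \in\ q(\Delta x)+o(U).
\end{equation}
Moreover, every Lipschitz $a\in K$ satisfies
\begin{equation}\label{e:first}
\Delta a\in\scal{\overline{\nabla a}}{\Delta x}+\MM_0 .
\end{equation}
\end{proposition}

The proof uses weighted estimates. For positive $\delta,m\in K$, let
$\EE(\delta,m)$ be the real vector space of all $a\in K$ such that
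\[
\frac{\delta}{m}\nabla a\in V^d,\qquad \frac{\delta}{m}\Delta a\in\MM,\qquad
\frac{\delta^2}{m}Ra\in O(U).
\]
Informally, $a$ varies by at most $m$ over distances of order $\delta$. We have
$\EE(\delta,m)\subseteq\EE(\delta',m')$ whenever $\delta'/m'\lesssim\delta/m$ and
$\delta'^2/m'\lesssim\delta^2/m$. Put $B_\delta=V\cap\EE(\delta,1)$. Call an
element \emph{$\delta$-small} if it has the form $b^3w$ with
$b\in B_\delta\cap\mm$ and $w\in B_\delta$.

\begin{lemma}\label{l:calc}
Let $\delta,m\in K$ be positive.
\begin{enumerate}
\item If $m\in\EE(\delta,m)$ and $w\in V$, then
$w\in B_\delta\Leftrightarrow mw\in\EE(\delta,m)$.
\item If $m\in\EE(\delta,m)$, then $m^{1/N}\in\EE(\delta,m^{1/N})$ for every
integer $N\geq1$.
\item $B_\delta$ is a Hensel closed ring.
\item If $\delta\in\EE(\delta,\delta)$ and $w$ is $\delta$-small, then
$\delta\nabla w\in\mm^d$ and $R(\delta^2w)\in o(U)$.
\end{enumerate}
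\end{lemma}

\begin{proof}
We use Lemma~\ref{l:order} throughout. The conditions on gradients follow from
the usual rules of differentiation, so we check only the other two.

(i): By \eqref{e:leib},
\[
\tfrac\delta m\Delta(mw)=\delta\Delta w+w^\sharp\tfrac\delta m\Delta m,\qquad
\tfrac{\delta^2}mR(mw)=\delta^2Rw+w\tfrac{\delta^2}mRm
+\big(\tfrac\delta m\Delta m\big)(\delta\Delta w).
\]

(ii): Put $b=m^{1/N}$ and $\rho=b^\sharp/b$, which is a square. For
$0\leq j\leq N$, the difference $(\rho^N-1)^2-(\rho^j-1)^2$ is $(\rho-1)^2$ times
a polynomial in $\rho$ with nonnegative coefficients. Since
$\rho^N-1=\Delta m/m$, we obtain $\delta(\rho^j-1)\in\MM$. The case $j=1$ is the
condition on $\Delta b$. The condition on $Rb$ follows from
\[
\frac{Rm}m-N\frac{Rb}b=\rho^N-1-N(\rho-1)=(\rho-1)\sum_{j<N}(\rho^j-1).
\]

(iii): Let $p$ be a real polynomial and let $w$ be a tuple in $V$. Taylor's
formula for $p(w+\Delta w)$ gives
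\begin{equation}\label{e:poly}
\Delta p(w)=\sum_jt_j\Delta w_j,\qquad
Rp(w)=\sum_j(\partial_jp)(w)\,Rw_j+\sum_{j,k}t_{jk}\Delta w_j\Delta w_k .
\end{equation}
Here $t_j,t_{jk}\in V\otimes V$ have residues $(\partial_jp)(\bar w)$ and
$\frac12(\partial_j\partial_kp)(\bar w)$. Hence $B_\delta$ is a ring. Now suppose
that $p(w)=0$, that $(\partial_1p)(w)\notin\mm$, and that $w_j\in B_\delta$ for
$j>1$. The first formula gives $t_1\delta\Delta w_1\in\MM$, so
$\delta\Delta w_1\in\MM$. The second then gives $\delta^2Rw_1\in O(U)$.

(iv): Apply \eqref{e:poly} to $p=T_1^3T_2$. All the coefficients have residue
zero, so $\delta\Delta w\in\MM_0$ and $\delta^2Rw\in o(U)$. By \eqref{e:leib},
$\Delta(\delta w)\in\MM_0$ and $\delta R(\delta w)\in o(U)$. One more use of
\eqref{e:leib} gives $R(\delta\cdot\delta w)\in o(U)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:taylor}]
We use induction on $d$. For $d=0$ all differences vanish, so let $d\geq1$.

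\emph{Claim~1:} It suffices to prove \eqref{e:second}, with $q=0$, when $h$ is
flat.\\
Assume that case. Taking $f=a^2/2$ and $g=h=a$ shows that $\Delta a\in\MM_0$ for
flat $a$. A Lipschitz element is a real linear form in $x$ plus a flat element,
so \eqref{e:first} follows. In general, write $g=\hat g+g'$ and $h=\hat h+h'$,
where $\hat g,\hat h$ are real linear in $x$ and $g',h'$ are flat. Since the
second derivatives of $f$ are symmetric, so is the matrix
$\scal{\partial_ih}{\partial_jg}$. Taking residues shows that
$q(x)=\frac12\scal{\hat h}{\hat g}$ satisfies
$\partial_iq=\scal{\hat h}{\partial_i\hat g}$. Therefore
$\tilde f=f-q(x)-\scal{\hat h}{g'}$ satisfies
$\partial_i\tilde f=\scal{h'}{\partial_ig}-\scal{g'}{\partial_i\hat h}$. The flat
case gives $R\tilde f-\scal{h'}{Rg}\in o(U)$. Claim~1 now follows from
\[
Rf-\scal{h}{Rg}=R\tilde f-\scal{h'}{Rg}+q(\Delta x)
+\scal{\Delta\hat h}{\Delta g'}.
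\]

From now on $h$ is flat. Take $I$, $K_0$, and $r_*$ from Lemma~\ref{l:base}, and
put $V_0=V\cap K_0$. The proposition holds in $K_0$ by induction, and its
estimates remain true for the larger element $U$.

\emph{Claim~2:} Let $0<\delta\lesssim r_*$. Then:
\begin{itemize}
\item[(a)] every Lipschitz $a\in K_0$ lies in $\EE(\delta,\delta)$ and satisfies
$\delta Ra\in o(U)$;
\item[(b)] $V_0\subseteq B_\delta$;
\item[(c)] if $\delta\in\EE(\delta,\delta)$, then $B_\delta$ contains every
bounded element $a\delta^s$ with $a\in K_0$ and $s\in\QQ$.
\end{itemize}
Given (b), it is enough in (c) to treat $(a/\delta)^s$ for $a\lesssim\delta$ and
$(\delta/a)^s$ for $\delta\lesssim a$, where $0<a\in K_0$ and $s=1/N$. Indeed,
the remaining bounded monomials are, up to sign, powers of these. If
$I=\varnothing$, then $K_0=\RR$ lies in every space $\EE(\cdot,\cdot)$, and the
claim follows from Lemma~\ref{l:calc}(i),(ii). So let $I\neq\varnothing$.

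Call a positive $r\in K_0$ a \emph{gauge} if $\nabla r$ and $r\nabla^2r$ are
bounded. By Lemma~\ref{l:width}(ii), for every width $r_1$ of $x_I$ there is a
gauge $r$ with $\delta\ll r\lesssim r_1$. For any gauge $r$ and any $a\in K_0$,
\begin{equation}\label{e:gauge}
\text{$\nabla a$ and $r\nabla^2a$ bounded}\quad\Rightarrow\quad a\in\EE(r,r).
\end{equation}
To see this, apply the induction hypothesis to the Lipschitz tuples $(a,x_I)$ and
$(r,-r\nabla a)$ in the roles of $g$ and $h$, with $0$ in the role of $f$. It
gives $rRa\in O(U)$, and \eqref{e:first} gives $\Delta a\in\MM$. In particular,
$r\in\EE(r,r)$. Applying \eqref{e:gauge} to $rb$ and using
Lemma~\ref{l:calc}(i), we get, for $b\in V_0$,
\begin{equation}\label{e:gauge2}
\text{$r\nabla b$ and $r^2\nabla^2b$ bounded}\quad\Rightarrow\quad b\in B_r .
\end{equation}
For a given Lipschitz $a$, or a given $b\in V_0$, Lemma~\ref{l:width}(i) provides
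a gauge $r\gg\delta$ that satisfies the hypothesis of \eqref{e:gauge} or of
\eqref{e:gauge2}. This proves (a) and (b).

For (c), choose a gauge $r\gg\delta$ with $r^j\|\nabla^ja\|\lesssim a$ for
$j=1,2$. Suppose first that $a\lesssim\delta$. Then $(a/r)^s\in B_r$ by
\eqref{e:gauge2}. Lemma~\ref{l:calc}(i),(ii) give
$a^s\in\EE(r,r^s)\subseteq\EE(\delta,\delta^s)$, and then
$(a/\delta)^s\in B_\delta$. Suppose next that $\delta\lesssim a$. Replace $r$ by
$\min\{r,a\}$, which is again a gauge and satisfies $\delta\lesssim r$. Both
$r^s$ and $\delta^s$ lie in $\EE(\delta,r^s)$, so $(\delta/r)^s\in B_\delta$.
Multiplying by $(r/a)^s\in V_0$ completes the proof of Claim~2.

Our next aim is to find $\delta$ with $0<\delta\lesssim r_*$ and
$\delta\in\EE(\delta,\delta)$, and a decomposition
\begin{equation}\label{e:dec}
g=g^0+\delta G,\qquad h=h^0+\delta H,\qquad
f=f^0+\scal{h^0}{\delta G}+\delta^2W .
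\end{equation}
Here $f^0,g^0,h^0$ are to have entries in $K_0$, $G$ is to have entries in
$B_\delta$, and $W$ and the entries of $H$ are to be $\delta$-small. Once the
first two equations hold, we have
\begin{equation}\label{e:fibre}
\partial_i\big(f-\scal{h^0}{\delta G}\big)=\delta\scal{H}{\partial_ig}
\qquad(i\notin I).
\end{equation}

\emph{Claim~3:} If $x$ has a least width, then \eqref{e:dec} can be achieved.\\
By Lemma~\ref{l:base}(iii), we may suppose that $x''=x_d$ and choose a Lipschitz
$\theta\in K_0$ such that $\delta=|x_d-\theta|\lesssim r_*$ is comparable to no
element of $K_0$. Claim~2(a) shows that $\delta\in\EE(\delta,\delta)$. Put
$L=K_0(\delta^s:s\in\QQ)$. In a nonzero finite sum $\sum_sa_s\delta^s$ with
$a_s\in K_0$, no two nonzero terms are comparable, so one term dominates. Two
things follow. First, every element of $K$ is comparable to a monomial
$a\delta^s$, by Fact~\ref{f:hensel}. Second, every element of $V\cap L$ is a
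quotient of two sums of bounded monomials, with denominator in $1+\mm$. Now
Claim~2(c), Lemma~\ref{l:calc}(iii), and Fact~\ref{f:hensel} give $B_\delta=V$.
Since every infinitesimal is a cube, every infinitesimal is $\delta$-small.

Let $j\in\{1,2\}$ and let $a\in K$ satisfy $\partial_da\in\delta^{j-1}V$. Write
$a=\Phi(\delta)$ with $\Phi$ semialgebraic over $K_0$. As $\delta\notin K_0$,
there are $C\in\RR$ and $t_0\in K_0$, with $0\leq t_0<\delta$, such that $\Phi$
is $C^1$ and $|\Phi'(t)|\leq Ct^{j-1}$ for $t_0<t\leq\delta$. The right limit
$a^0$ of $\Phi$ at $t_0$ lies in $K_0$, and $a=a^0+\delta^jw$ with $w\in V$.
Furthermore,
\[
\partial_da=\delta^{j-1}(\pm jw+\delta\partial_dw),
\]
and $\delta\partial_dw\in\mm$ by Lemma~\ref{l:calc}(iv) applied to $w-\bar w$.
Hence $w\in\mm$ if $\partial_da\in\delta^{j-1}\mm$. Apply this with $j=1$ to the
entries of $g$ and $h$, and then with $j=2$ to \eqref{e:fibre}. This proves
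Claim~3.

\emph{Claim~4:} If $x$ has no least width, then \eqref{e:dec} can be achieved.\\
In this case, for every width $r$ of $x$ there is a Lipschitz $\theta$ over $K_0$
with $\|x''-\theta\|\ll r$. Let $p$ be a nonzero polynomial over $K_0$. By
Lemma~\ref{l:width}(i), all sufficiently small widths $r$ of $x$ satisfy
$r^{|\alpha|}\partial^\alpha p(x'')\lesssim p(x'')$ for every $\alpha$. For such
$r$ and $\theta$, Taylor's formula gives
\begin{equation}\label{e:const}
p(\theta)\in(1+\mm)p(x''),\qquad
r^{|\alpha|}\partial^\alpha p(\theta)\lesssim p(\theta).
\end{equation}
So every element of $L=K_0(x'')$ is comparable to an element of $K_0$. By
Fact~\ref{f:hensel}, the same is true of every element of $K$, and $V$ is the
Hensel closure of $V\cap L$. Choose positive $\kappa\in K_0$ and
$\eps\in K_0\cap\mm$ such that
\begin{equation}\label{e:list}
f/\kappa,\quad g_j/\kappa,\quad h_j/\kappa,\quad \partial_ig_j,\quad
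\partial_ih_j/\eps
\end{equation}
are all bounded. These elements lie in the Hensel closure of finitely many
elements of $V\cap L$. Choose a width $r\leq r_*$ and a tuple $\theta$ as above
for the numerators and denominators of all of the latter. Choose a positive
$\delta\in K_0$ comparable to $r$, and put $u=(x''-\theta)/\delta$. The entries
of $u$ are infinitesimal.

Let $P$ be the Hensel closure of $V_0[u]$. By \eqref{e:const}, each of these
numerators and denominators $p$ satisfies
$p(x'')/p(\theta)\in V_0[u]\cap(1+\mm)$. Hence $P$ contains the elements
\eqref{e:list}. The element $\delta\in K_0$ is flat by Lemma~\ref{l:width}(i). So
Claim~2(a) shows that $\delta$ and the $\delta u_i$ lie in $\EE(\delta,\delta)$.
Claim~2(b) and Lemma~\ref{l:calc}(i),(iii) then give $P\subseteq B_\delta$.

We now show that one can integrate in $P$. For $i\notin I$, let
$D_i=\delta\partial_i$, which is differentiation with respect to $u_i$ over
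$K_0$. We assert that for $a\in K_0P$ and $0\neq\eta\in K_0$,
\begin{equation}\label{e:int}
D_ia\in\eta P\ \text{ for all $i\notin I$}\quad\Rightarrow\quad
a\in K_0+\eta P .
\end{equation}
First, $P=V_0+J$, where $J=\sum_iu_iP\subseteq\mm$. For this it suffices to check
that the ring $V_0+J$ is Hensel closed. Let $p$ be a polynomial over it and let
$\alpha\in V$ satisfy $p(\alpha)=0$ and $p'(\alpha)\notin\mm$. Choose
$p_0\in V_0[T]$ congruent to $p$ modulo $J$. By Hensel's lemma, $p_0$ has a root
$\alpha_0\in V_0$ with residue $\bar\alpha$. Then $p(\alpha_0)\in J$, and
$p(\alpha_0)=(\alpha_0-\alpha)w$ with $w\in P\smallsetminus\mm$. Hence
$\alpha\in\alpha_0+J$, as required.

To prove \eqref{e:int}, divide $a$ and $\eta$ by a large element of $K_0$ and
then subtract an element of $V_0$ from $a$. We may thus assume that $\eta\in V_0$
and $a=\sum_iu_iw_i$ with $w_i\in P$. The elements $\eta$, $w_i$, and $D_ia/\eta$
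lie in an $\RR$-algebra generated by $u$, finitely many elements of $V_0$, and
finitely many successively adjoined Hensel roots. Invert the elements of this
algebra that lie outside $\mm$. The result is a Noetherian local ring
$P'\subseteq P$. It is stable under the $D_i$, by implicit differentiation. Put
$J'=\sum_iu_iP'$ and $E=\sum_iu_iD_i$. The derivation $E$ preserves $\eta P'$,
and it acts as multiplication by $N$ on $J'^N/J'^{N+1}$. Since $Ea\in\eta P'$,
it follows for $N\geq1$ that $a\in J'^N+\eta P'$ implies
$a\in J'^{N+1}+\eta P'$. We have $a\in J'$, so Krull's intersection theorem
gives $a\in\eta P'$. This proves \eqref{e:int}.

Apply \eqref{e:int} to the entries of $g$ with $\eta=\delta$, and to those of $h$
with $\eta=\delta\eps$. By \eqref{e:fibre}, it then applies to
$f-\scal{h^0}{\delta G}$ with $\eta=\delta^2\eps$. The elements of $\eps P$ are
$\delta$-small, because $\eps^{1/3}\in V_0\cap\mm$. This proves Claim~4.

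\emph{Claim~5:} The decomposition \eqref{e:dec} implies
$Rf-\scal{h}{Rg}\in o(U)$.\\
Put $\gamma=\delta G$. By Lemma~\ref{l:calc}(i),(iv), the entries of $\gamma$ lie
in $\EE(\delta,\delta)$, $g^0$ is Lipschitz, and $h^0$ is flat. By
\eqref{e:leib},
\[
Rf-\scal{h}{Rg}=\big(Rf^0-\scal{h^0}{Rg^0}\big)+\scal{G}{\delta Rh^0}
+\scal{\Delta h^0}{\Delta\gamma}+R(\delta^2W)-\scal{H}{\delta Rg}.
\]
The second term on the right lies in $o(U)$ by Claim~2(a). The third does so by
\eqref{e:first} in $K_0$, and the fourth by Lemma~\ref{l:calc}(iv). The fifth
does so because $H$ is infinitesimal and
$\delta Rg=\delta Rg^0+\delta R\gamma$ has entries in $O(U)$.

For the first term, put
$\beta_i=\partial_if^0-\scal{h^0}{\partial_ig^0}\in K_0$ for $i\in I$.
Differentiating \eqref{e:dec} gives
\[
\beta_i=\delta\scal{H}{\partial_ig}-\scal{\partial_ih^0}{\gamma}
-\partial_i(\delta^2W)\lesssim\delta .
\]
Hence $\beta_i$ is flat, by Lemma~\ref{l:width}(i). The induction hypothesis
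applies to $f^0$, the Lipschitz tuple $(g^0,x_I)$, and the flat tuple
$(h^0,\beta)$. Since $Rx_i=0$, it shows that the first term lies in $o(U)$.

Claims~1 and 3--5 together prove the proposition.
\end{proof}

\section{Sums of Squares}\label{s:sos}

A \emph{kernel of finite rank} on a set $S$ is a function on $S\times S$ of the
form $(x,y)\mapsto\sum_{i=1}^ka_i(x)b_i(y)$. The real functions $a_i$ and $b_i$
need not be continuous.

\begin{theorem}[sums of squares]\label{t:sos}
Let $S\subseteq\RR^N$ be closed and semialgebraic. Let $f\colon S\to\RR$ and
$h\colon S\to\RR^N$ be semialgebraic, with $h$ Lipschitz. Suppose that for some
$\mu>0$,
\[
(\forall x,y\in S)\qquad
D(x,y):=f(x)-f(y)-\scal{h(y)}{x-y}\geq\mu\|x-y\|^2 .
\]
Then $D$ is a finite sum of squares of kernels of finite rank. Consequently,
there are $m$ and maps $\Lambda,\Psi\colon S\to\Sym^m_+$ such that
$D(x,y)=\scal{\Lambda(x)}{\Psi(y)}$ for all $x,y\in S$.
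\end{theorem}

\begin{proof}
Since $D(x,y)+D(y,x)=\scal{h(x)-h(y)}{x-y}$, we also have
$D(x,y)\leq L\|x-y\|^2$, where $L$ is the Lipschitz constant of $h$.

Fix points $x\in K^N$ and $y\in K'^N$ of $S$. The formula for $D(x,y)$ defines an
element of $K\otimes K'$. Claims~1--3 will show that it is a sum of squares.

An \emph{amalgam} is a pair of $\RR$-embeddings of $K$ and $K'$ into one real
closed field. It induces a ring homomorphism on $K\otimes K'$ that turns
$\preceq$ into $\leq$. By the amalgamation property of real closed fields, every
$\RR$-embedding of a real closed subfield of $K'$ into a real closed extension of
$K$ extends to an amalgam. Call a pair of points $z\in K^N$, $z'\in K'^N$ of $S$
\emph{tight} if there is a real $C$ such that
\[
\|x-z\|+\|y-z'\|\leq C\|x-y\|\qquad\text{in every amalgam.}
\]
Then also $\|z-z'\|\leq(C+1)\|x-y\|$. The pair $(x,y)$ is tight.

\emph{Claim~1:} There is a tight pair $(z,z')$ of points of the same type, with a
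common chart $\Theta$ and index set $I$, such that $\delta=\|x-z\|$ is $\ll$
every width of $z_I$, and $\delta'=\|y-z'\|$ is $\ll$ every width of $z'_I$.\\
Choose a tight pair that minimizes $\dim z+\dim z'$. By symmetry, suppose that
$e=\dim z'\leq\dim z$. Let $\Theta\colon O\to S$ be a chart at $z'$. Replace $z$
by a nearest point of $\overline{\Theta(O)}$ in $K^N$. In every amalgam this moves
$z$ by at most $\|z-z'\|$, so the pair stays tight. By minimality, the new point
has dimension $e$, and hence lies in $\Theta(O)$.

If $z_I$ and $z'_I$ had different types, some open semialgebraic $O'\subseteq O$
would contain $z'_I$ but not $z_I$. By \eqref{e:exit}, replacing $z'$ by a nearest
point of $Z(O')$ would preserve tightness and lower the dimension. So the types
agree. If some width $r$ of $z_I$ satisfied $r\lesssim\delta$, the last assertion
of Lemma~\ref{l:chart} would likewise give a tight pair of lower dimension. The
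same holds for $\delta'$. This proves Claim~1.

Identify $\gen z\subseteq K$ and $\gen{z'}\subseteq K'$ with one field $K_0$, so
that $K_0\otimes K_0\subseteq K\otimes K'$. Put
\[
\xi=z_I\otimes1-1\otimes z'_I,\qquad s=\delta\otimes1,\qquad
s'=1\otimes\delta',\qquad U=\sum_i\xi_i^2+s^2+s'^2 .
\]
By tightness, there is a real $\mu'>0$ such that $D(x,y)\geq\mu'U$ in every
amalgam.

\emph{Claim~2:} There is a real quadratic form $Q$ such that
\begin{equation}\label{e:symbol}
D(x,y)-\mu'U\in Q(\xi,s,s')+o(U).
\end{equation}
In $K\otimes K'$ we have the identity
\[
D(x,y)=D(x,z)+D(z,z')+D(z',y)+\scal{h(z)-h(y)}{x-z}+\scal{h(z')-h(y)}{z-z'}.
\]
Here $D(x,z)\in\delta^2V$ and $D(z',y)\in\delta'^2V'$, while $x-z\in\delta V^N$
and $h(z')-h(y)\in\delta'V'^N$. By Lemma~\ref{l:order}, the bounded factors may be
replaced by their residues, with errors in $o(U)$ for the first two quantities
and in $\MM_0$ for the last two. With respect to the coordinates $z_I$, the tuples
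$z$ and $h(z)$ are Lipschitz. The quadratic bounds on $D$ give
$\partial_i(f(z))=\scal{h(z)}{\partial_iz}$. So Proposition~\ref{p:taylor} applies
in $K_0$. It shows that $D(z,z')$ is a real quadratic form in $\xi$ modulo
$o(U)$, and that the entries of $z-z'$ and of $h(z)-h(z')$ are real linear forms
in $\xi$ modulo $\MM_0$. Claim~2 follows.

We record a consequence. Suppose that in some amalgam, and for some $\eta>0$, the
vector $(\xi,s,s')/\eta$ is bounded and has residue $\zeta$. Dividing
\eqref{e:symbol} by $\eta^2$ and taking residues gives $Q(\zeta)\geq0$.

\emph{Claim~3:} $Q(\xi,s,s')$ is a sum of squares modulo $o(U)$.\\
Let $v\in\RR^e$, and let $\eta>0$ be an element of a real closed extension of $K$
that is $\ll$ every width of $z_I$. By Lemma~\ref{l:width}(iii), the assignment
$z'_I\mapsto z_I-\eta v$ defines an embedding $\tau$ of $K_0\subseteq K'$, and
$\tau a$ is comparable to $a$ for every $a\in K_0$. In every amalgam that extends
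$\tau$, we have $\xi=\eta v$. We distinguish three cases.

\emph{Case~1: $\delta=\delta'=0$.} Take $\eta$ positive and smaller than every
positive element of $K$. We obtain $Q(v,0,0)\geq0$ for all $v$. Hence
$Q(\xi,0,0)$ is a sum of squares.

\emph{Case~2: $\delta>0$, and some $a\in K_0$ satisfies $\delta'\lesssim a$ in
$K'$ and $a\lesssim\delta$ in $K$.} We first show that $s'-\lambda s\in\MM_0$ for
some real $\lambda$. If $a=0$, then $s'=0$. Otherwise, $a$ is flat by
Lemma~\ref{l:width}(i), so $a\otimes1-1\otimes a\in\MM_0$ by \eqref{e:first}.
Modulo $\MM_0$, the element $s'$ is a real multiple of $1\otimes a$, and
$a\otimes1$ is a real multiple of $s$. This gives $\lambda$.

Now take $\eta=\delta$. In an amalgam that extends $\tau$, the vector
$(\xi,s,s')/\delta$ is bounded and has residue $(v,1,\lambda)$. Hence the
quadratic form $(v,t)\mapsto Q(v,t,\lambda t)$ is positive semidefinite. Thus
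$Q(\xi,s,\lambda s)$ is a sum of squares, and it differs from $Q(\xi,s,s')$ by an
element of $o(U)$. The same argument applies with the roles of $K$ and $K'$
exchanged.

\emph{Case~3: neither Case~1 nor either version of Case~2 holds.} Then
$\delta,\delta'>0$, and every positive $a\in K_0$ is either $\ll$ both of them or
$\gg$ both of them. Take $\eta=\delta$ and any real $\lambda>0$. The cut of
$\lambda\delta$ over $\tau K_0$ is the image under $\tau$ of the cut of $\delta'$
over $K_0$. So $\tau$ extends to an amalgam in which $\delta'=\lambda\delta$, and
therefore $Q(v,1,\lambda)\geq0$. By homogeneity and continuity,
$Q(v,t,t')\geq0$ whenever $tt'\geq0$. The S-lemma \cite{PT} gives a real
$\beta\geq0$ such that $Q(v,t,t')-\beta tt'$ is positive semidefinite. Since
$ss'=\delta\otimes\delta'$ is a square, Claim~3 is proved.

By Claims~2 and~3, the element $D(x,y)$ lies in $\mu'U+o(U)$ up to a sum of
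squares. Hence it is a sum of squares in $K\otimes K'$.

\emph{Claim~4:} The function $D$ is a finite sum of squares of kernels of finite
rank.\\
Let $\mathcal U$ be an ultrafilter of the Boolean algebra of semialgebraic subsets
of $S$. The semialgebraic functions on $S$, modulo equality on a member of
$\mathcal U$, form a real closed field $K_{\mathcal U}$. The coordinate functions
define a point of $S$ over this field. For any two ultrafilters
$\mathcal U,\mathcal U'$, we have expressed $D$ as a sum of squares in
$K_{\mathcal U}\otimes K_{\mathcal U'}$. Tensor products commute with direct
limits. So this identity holds, as an identity of kernels, on $Y\times Y'$ for
some $Y\in\mathcal U$ and $Y'\in\mathcal U'$. The space of pairs of ultrafilters
is compact, so finitely many such rectangles cover $S\times S$. Refine them to a
partition into rectangles, multiply each identity by the characteristic function
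of its rectangle, and add. This proves Claim~4.

Finally, write $D(x,y)=\sum_j\scal{a(x)}{b_j(y)}^2$ with maps
$a,b_j\colon S\to\RR^m$, and put $\Lambda=aa^T$ and $\Psi=\sum_jb_jb_j^T$.
\end{proof}

\section{Semidefinite Representers}\label{s:rep}

\begin{fact}\label{f:shadow}{\rm(See \cite{BN,GN}.)}
The class of shadows contains the epigraphs of convex quadratic functions. It is
closed under finite intersections and products, affine images and preimages,
closures, and dual cones. In particular, the conjugate of a proper semidefinite
representable function is semidefinite representable.
\end{fact}

We say that a shadow $E\subseteq X\times X\times\RR$ \emph{certifies} a set
$S\subseteq X\times X$ if $t\geq c(z)$ for every $(z,t)\in E$, and
$(z,c(z))\in E$ for every $z\in S$.

\begin{proposition}\label{p:cert}
The following hold.
\begin{enumerate}
\item Every complementarity operator is monotone, and its graph is certified by a
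shadow.
\item If $A$ is maximal monotone and $\gra A$ is certified by a shadow, then $A$
has a semidefinite representable autoconjugate representer.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Let $(z,\lambda,s)$ and $(z',\lambda',s')$ solve \eqref{e:lcp}. Since $M$ is
antisymmetric,
\[
c(z-z')=-\scal{\lambda-\lambda'}{s-s'}=\scal{\lambda}{s'}+\scal{\lambda'}{s}\geq0 .
\]
Let $E$ consist of all points $\big(x,x^*,\scal{(x,\lambda)}{b}\big)$ with
$(x^*,s)=M(x,\lambda)+b$ and $\lambda,s\in\KK$. This is a shadow. It certifies
the graph because $\scal{(x,\lambda)}{b}=\scal{x}{x^*}+\scal{\lambda}{s}$.

(ii): Let $E$ certify $\gra A$. The closure of $E+(\{0\}\times\RR_+)$ is the
epigraph of a lower semicontinuous convex function $F\geq c$ that equals $c$ on
$\gra A$. Let $H$ be the autoconjugate function obtained from $F$ in
Fact~\ref{f:BW}. By Fact~\ref{f:shadow}, the functions $F$, $F^{*\intercal}$, and
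$H$ are semidefinite representable. Taking $w=0$ and using
Fact~\ref{f:basic}(ii), we get $H\leq c$ on $\gra A$. By Fact~\ref{f:basic}(i),
$H$ represents a monotone extension of $A$, which must be $A$.
\end{proof}

\begin{proposition}\label{p:lift}
Let $C\subseteq X$ be nonempty and closed, and let $T\colon C\to X$ be
semialgebraic, Lipschitz, and strongly monotone. Then $\gra T$ is contained in
the graph of a complementarity operator.
\end{proposition}

\begin{proof}
Let $\mu$ be a constant of strong monotonicity and $L$ a Lipschitz constant. On
the closed set $S=\gra T$, take $f=c$ and $h(x,x^*)=(x^*,x)$. Then
\[
D(z,w)=c(z-w)\geq\frac{\mu}{1+L^2}\|z-w\|^2 .
\]
Theorem~\ref{t:sos} gives $c(z-w)=\scal{\Lambda(z)}{\Psi(w)}$. In particular,
$\scal{\Lambda(z)}{\Psi(z)}=0$. For $z=(x,x^*)\in S$, put
$v(z)=(x,\Lambda(z))$ and $v^*(z)=(x^*,\frac12\Psi(z))$. Then
\[
\scal{v(z)-v(w)}{v^*(z)-v^*(w)}=c(z-w)-\tfrac12c(z-w)-\tfrac12c(w-z)=0 .
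\]
Fix $z_0\in S$, and let $\Gamma$ be the span of the pairs
$\big(v(z)-v(z_0),v^*(z)-v^*(z_0)\big)$. By polarization,
$\scal{v_1}{v_2^*}+\scal{v_2}{v_1^*}=0$ for all
$(v_1,v_1^*),(v_2,v_2^*)\in\Gamma$. Let $Y$ be the projection of $\Gamma$ to its
first component. Then $v\mapsto P_Yv^*$, for $(v,v^*)\in\Gamma$, is a well-defined
antisymmetric map on $Y$. Extend it by zero on $Y^\perp$ to a map $M_0$, and put
$b_0=v^*(z_0)-M_0v(z_0)$.

Choose a matrix $N$ whose $l$ rows form a basis of $Y^\perp$ together with its
negative. For each $z\in S$ there is $\lambda'\in\RR^l_+$ such that
\[
\begin{pmatrix}v^*(z)\\0\end{pmatrix}
=\begin{pmatrix}M_0&N^T\\-N&0\end{pmatrix}
\begin{pmatrix}v(z)\\\lambda'\end{pmatrix}
+\begin{pmatrix}b_0\\Nv(z_0)\end{pmatrix}.
\]
This is a system of the form \eqref{e:lcp}, solved by
$\lambda=(\Lambda(z),\lambda')$ and $s=(\frac12\Psi(z),0)$.
\end{proof}

The question raised in the introduction can now be answered for Lipschitz
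strongly monotone maps.

\begin{theorem}[representation]\label{t:main}
Let $A\colon X\to X$ be Lipschitz and strongly monotone. Then the following are
equivalent.
\begin{enumerate}
\item $A$ is semialgebraic.
\item $A$ is a complementarity operator.
\item $A$ has a semidefinite representable autoconjugate representer.
\end{enumerate}
\end{theorem}

\begin{proof}
A continuous monotone map on $X$ is maximal monotone. So
Propositions~\ref{p:lift} and~\ref{p:cert}(i) show that (i) implies (ii).
Proposition~\ref{p:cert} shows that (ii) implies (iii). Shadows are semialgebraic
by the Tarski--Seidenberg theorem, so (iii) implies (i).
\end{proof}

\begin{corollary}[variational inequalities]\label{c:VI}
Let $C\subseteq X$ be a nonempty closed shadow, and let $T\colon C\to X$ be
semialgebraic, Lipschitz, and strongly monotone. Then $T+N_C$ has a semidefinite
representable autoconjugate representer $H$. The solution of
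\[
x\in C,\qquad(\forall y\in C)\quad\scal{Tx}{y-x}\geq0
\]
is the unique minimizer of $H(\cdot,0)$, and so is obtained from one semidefinite
program.
\end{corollary}

\begin{proof}
By Propositions~\ref{p:lift} and~\ref{p:cert}(i), some shadow $E$ certifies
$\gra T$. Then the shadow
\[
\big\{(x,x^*+v,t+t'):\ (x,x^*,t)\in E,\ x\in C,\ t'\geq\sigma_C(v)\big\}
\]
certifies $\gra(T+N_C)$. Since $T$ is continuous and monotone on the closed
convex set $C$, the operator $T+N_C$ is maximal monotone \cite[Theorem~3]{Ro}.
Proposition~\ref{p:cert}(ii) gives $H$. Finally, $H(x,0)\geq0$, with equality
exactly at the zeros of $T+N_C$. By strong monotonicity there is exactly one
zero.
\end{proof}

For example, the corollary applies when $C$ is a compact shadow and $T$ is a
polynomial map whose Jacobian has positive definite symmetric part on $C$.

For a gradient, the natural autoconjugate representer is
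$(f\oplus f^*)(x,x^*)=f(x)+f^*(x^*)$. The next result shows that it can serve in
Theorem~\ref{t:main}(iii).

\begin{theorem}[convex functions and bodies]\label{t:convex}
The following hold.
\begin{enumerate}
\item Let $f\colon X\to\RR$ be semialgebraic and strongly convex, with Lipschitz
gradient. Then $f$ and $f\oplus f^*$ are semidefinite representable.
\item Let $C\subseteq X$ be a compact convex semialgebraic set with nonempty
interior. Suppose that each boundary point $y$ has a unique outer unit normal
$\nu(y)$, that $\nu$ is Lipschitz, and that
$\scal{\nu(y)}{y-x}\geq\mu\|x-y\|^2$ for some $\mu>0$ and all
$x,y\in\partial C$. Then $C$ is a shadow.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Apply Theorem~\ref{t:sos} with $S=X$ and $h=\nabla f$. The equations
\[
(\forall y\in X)\qquad t-f(y)-\scal{\nabla f(y)}{x-y}=\scal{Z}{\Psi(y)}
\]
define an affine subspace in the variables $(x,t,Z)$. Intersect it with
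$\{Z\in\Sym^m_+\}$ and project to $(x,t)$. The resulting shadow contains the graph
of $f$, as we see by taking $Z=\Lambda(x)$. It lies in the epigraph of $f$, as we
see by taking $y=x$. Adding the ray $\{0\}\times\RR_+$ therefore gives the
epigraph. The assertion for $f\oplus f^*$ follows from Fact~\ref{f:shadow}.

(ii): Apply Theorem~\ref{t:sos} with $S=\partial C$, $f=0$, and $h=-\nu$. Consider
the points $x\in X$ for which some $Z\in\Sym^m_+$ satisfies
$\scal{\nu(y)}{y-x}=\scal{Z}{\Psi(y)}$ for all $y\in\partial C$. They form a
shadow that contains $\partial C$ and lies in $C$. Being convex, this shadow
equals $C$.
\end{proof}

\section{Observations on the Hypotheses}\label{s:obs}

\begin{fact}[Scheiderer]\label{f:Sch}{\rm(See \cite{Sc1}.)}
For all sufficiently large $n$, some closed convex semialgebraic set
$C\subseteq\RR^n$ is not a shadow.
\end{fact}

\begin{example}\label{ex:sharp}
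Let $C$ be as in Fact~\ref{f:Sch}. The following three operators are
semialgebraic and maximal monotone.
\begin{enumerate}
\item $\Id+N_C$ is strongly monotone, but it has no semidefinite representable
autoconjugate representer.
\item $P_C$ is Lipschitz, but it has no semidefinite representable autoconjugate
representer.
\item $\Id+P_C$ has a semidefinite representable autoconjugate representer, but
its Fitzpatrick function is not semidefinite representable.
\end{enumerate}
By Proposition~\ref{p:cert}, the first two are not complementarity operators.
\end{example}

\begin{proof}
(i): Let $H$ be an autoconjugate representer for $A=\Id+N_C$. Let $x\notin C$ and
$y=P_Cx$. The points $(y,y+t(x-y))$, for $t\geq0$, lie in $\gra A$. Letting
$t\to\infty$ gives $F_A(x,\cdot)\equiv+\infty$. Since $H\geq F_A$ and
$\dom A=C$, the projection of $\dom H$ to the first factor is $C$. So the epigraph
of $H$ is not a shadow.

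(ii): We have $P_C=(\Id+N_C)^{-1}$, so this follows from (i) by transposition.

(iii): Let $A=\Id+P_C$. The first assertion is Theorem~\ref{t:main}. The function
$F_A^{*\intercal}$ is the closed convex hull of $c+\iota_{\gra A}$. Its domain thus
lies between $\gra A$ and the closed convex hull of $\gra A$. The map
$(x,x^*)\mapsto x^*-x$ sends both of these sets onto $C$. Hence
$F_A^{*\intercal}$ is not semidefinite representable, and by Fact~\ref{f:shadow},
neither is $F_A$.
\end{proof}

\begin{remark}
We close with the limits of these results.
\begin{enumerate}
\item The matrix size $m$ comes from a compactness argument. We obtain no bound
on it, and we make no claim about the cost of finding or solving the
semidefinite programs.
\item The hypotheses of Theorem~\ref{t:main} cannot be omitted, but they are not
necessary for the existence of a semidefinite representable autoconjugate
representer. Antisymmetric linear operators have one, as do normal cone operators
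of closed shadows. We do not characterize all maximal monotone operators that
have one.
\item We do not know whether $\Sym^m_+$ can be replaced in Theorem~\ref{t:main} by
a product of second-order cones.
\end{enumerate}
\end{remark}

\end{document}
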